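# Sharp Constants for Lipschitz Experts under Logarithmic Loss via Sphere Packing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bilodeau, Foster and Roy (2020) showed that the minimax regret under logarithmic loss for Lipschitz experts on $[0,1]^p$ has order $n^{p/(p+1)}$, even for i.i.d. data from a well-specified model. We determine the leading constant in high dimension, for every norm. It is governed by the optimal packing density of the unit ball. In particular, finding the Euclidean constant is equivalent to finding the exponential rate of the sphere packing density. A well-specified model divides the constant by $e$, and uniformly random contexts replace the optimal density by the Minkowski bound $2^{-p}$. The adversarial bound is attained in polynomial time by a new algorithm, which works in any totally bounded metric space and stores packings in place of a partition.

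## 1 Introduction

In sequential probability assignment, a player forecasts a stream of binary outcomes and is compared with a class of experts. On round $t=1,\dots,n$, the player sees a context $x_t\in\mathcal X$ and announces $\hat p_t\in[0,1]$. An outcome $y_t\in\{0,1\}$ is then revealed, at a cost of
$$\ell(\hat p_t,y_t)=-y_t\log\hat p_t-(1-y_t)\log(1-\hat p_t).$$
The regret against a class $\mathcal F\subseteq[0,1]^{\mathcal X}$ is
$$\sum_{t=1}^n\ell(\hat p_t,y_t)-\inf_{f\in\mathcal F}\sum_{t=1}^n\ell(f(x_t),y_t).$$
Throughout, $(\mathcal X,d)$ is a totally bounded metric space and $\mathcal F$ is the class of all $1$-Lipschitz functions from $\mathcal X$ to $[0,1]$.

**Minimax Regret.** We compare three minimax values, each an infimum over the player's strategies.

- The *adversarial* value $\mathcal R_n$ measures regret on the worst sequence of contexts and outcomes.
- The *well-specified* value $\mathcal W_n$ measures $\mathbb E\sum_t\mathrm{KL}(f(x_t)\,\|\,\hat p_t)$ for the worst $f\in\mathcal F$ and the worst distribution $\mu$. Here the contexts are i.i.d. from $\mu$ and $y_t\sim\mathrm{Ber}(f(x_t))$.
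- The value $\mathcal R_n^\mu$ measures expected regret when the contexts are i.i.d. from $\mu$ and an adaptive adversary picks the outcomes. For uniform $\mu$ we write $\mathcal U_n$.

For $\mathcal X=[0,1]^p$, Bilodeau et al. (2020) proved that $\mathcal R_n=\Theta(n^{p/(p+1)})$. Their lower bound also applies to $\mathcal W_n$, so at the level of rates the adversary gains nothing over a well-specified model. The rate is equally insensitive to the norm that defines the Lipschitz condition. These distinctions can appear only in the constant, which leads to our question: *What is the leading constant, and how much of it is due to the adversary?*

### 1.1 Overview of Results

Let $v$ be the volume of the unit ball of the norm, and let $\Delta$ be the optimal density of a packing by translates of that ball. Up to factors that tend to $1$ as $p\to\infty$, uniformly over all norms, we show that for large $n$,
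$$\mathcal R_n\approx\Big(\frac{2^p\Delta}{v}\Big)^{\frac1{p+1}}n^{\frac p{p+1}},\qquad \mathcal W_n\approx\frac{\mathcal R_n}{e},\qquad \mathcal U_n\approx\Big(\frac1v\Big)^{\frac1{p+1}}n^{\frac p{p+1}}.$$
For the $\ell_\infty$ norm studied by Bilodeau et al., the three constants tend to $1$, $1/e$ and $1/2$. For the Euclidean norm, choosing the contexts gives the adversary an asymptotic advantage exactly when sphere packings can beat the Minkowski bound exponentially. On the Hamming cube, the same question is equivalent to whether binary codes can beat the Gilbert–Varshamov rate.

### 1.2 Related Work

Wu et al. (2022) and Liu et al. (2024) sharpened the entropy bound of Bilodeau et al. (2020). The strongest form is
$$\mathcal R_n\le\inf_{\gamma>0}\big\{n\log(1+2\gamma)+\mathcal H_\infty(\mathcal F,\gamma,n)\big\},\tag{1}$$
where $\mathcal H_\infty$ is the sequential entropy. We borrow their device of shrinking experts toward $1/2$, which also appears in Bilodeau et al. (2023). Jia et al. (2025) obtained chaining bounds through square-root entropy. To our knowledge, the leading constant for Lipschitz experts has not been identified before.

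The entropy of Lipschitz classes goes back to Kolmogorov and Tikhomirov (1959), who bound it below using packings of the domain and above using covers. Gottlieb et al. (2014) relate packings to the fat-shattering dimension of these classes. In the study of i.i.d. learning, Long (2001), Aiyer et al. (2026) and Alon et al. (2026) show that the fat-shattering dimension controls covering numbers with essentially no loss of scale. Our Lemma 9 is an elementary instance of that phenomenon. Our Lemma 11 adapts the container argument of Sapozhenko (2001) for independent sets in regular graphs. The factor $1/e$ is familiar from the capacity of the peak-limited Poisson channel (Wyner, 1988).

Efficient algorithms for Lipschitz experts usually place a learner in each ball of a cover or each cell of a partition, at one or several scales (Hazan and Megiddo, 2007; Kpotufe and Orabona, 2013; Gaillard and Gerchinovitz, 2015). The Voronoi cells of a maximal $s$-separated set can have diameter close to $2s$, which costs a factor of two in the approximation error. Our algorithm avoids this loss by running projected gradient descent (Zinkevich, 2003) without cells at scale $s$.

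### 1.3 Organization

Section 2 fixes notation. Section 3 states the results, gives examples and compares with earlier bounds. Sections 4 and 5 prove the two theorems, and Section 6 lists what remains open. Two further arguments are in the appendices.

## 2 Preliminaries

**Packings.** A set is *$s$-separated* if its distinct points are at distance at least $s$. Let $M(s)$ be the largest size of an $s$-separated subset of $\mathcal X$. We write $B(z,s)$ for the open ball. Given a norm on $\mathbb R^p$, put
$$\kappa=2^p\Delta/v,\qquad \rho=p/(p+1).$$
We use three standard facts (Rogers, 1964):

- $2^{-p}\le\Delta\le1$.
- For $\mathcal X=[0,1]^p$, we have $s^pM(s)\to\kappa$ as $s\to0$.
- A periodic $s$-separated subset of $\mathbb R^p$ has at most $\kappa s^{-p}$ points per unit volume.

**Brackets and Mixtures.** A *bracket* is a pair of measurable functions $0\le L\le U\le1$. It contains $f$ if $L\le f\le U$, and its *width* is the function $U-L$. The uniform Bayesian mixture of $N$ strategies has cumulative loss within $\log N$ of the best of them on every sequence. Every $1$-Lipschitz function from a subset of $\mathcal X$ to $[0,1]$ extends to a member of $\mathcal F$.

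**Asymptotic Notation.** The letter $c$ denotes absolute constants, which may change from line to line. On $[0,1]^p$, limits in $n$ or $s$ are taken with $p$ and the norm fixed. We write $a_n\approx b$ if
$$p^{-c/p}\,b\le\liminf_{n\to\infty}a_n\le\limsup_{n\to\infty}a_n\le p^{c/p}\,b.$$
Thus the relative error is $O(\log p/p)$, whatever the norm.

## 3 Minimax Regret Bounds

Our first result bounds the regret from both sides by the same packing number.

**Theorem 1.** *For every totally bounded $\mathcal X$, every $s\in(0,1)$ and every $\sigma>s$,*
$$n\log(1+s)-\frac{n^2s^2}{(1-s)M(s)}\ \le\ \mathcal R_n\ \le\ n\log(1+\sigma)+\frac{2M(s)}{\sigma(\sigma-s)}.$$
*The upper bound is attained by a deterministic algorithm that uses at most $t$ distance evaluations and $O(t^2)$ arithmetic operations on round $t$.*

For fixed $s$, the regret per round is therefore at least about $\log(1+s)$ while $n\ll M(s)$, and at most about $\log(1+s)$ once $n\gg M(s)$. A localized version of this bound gives the first part of our main result.

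**Theorem 2.** *Let $p\ge2$ and equip $\mathcal X=[0,1]^p$ with any norm. Then $\mathcal R_n/n^\rho$ converges as $n\to\infty$, and*
$$\text{(i)}\ \ \frac{\mathcal R_n}{n^\rho}\approx\kappa^{\frac1{p+1}},\qquad\text{(ii)}\ \ \frac{\mathcal W_n}{n^\rho}\approx\frac1e\,\kappa^{\frac1{p+1}},\qquad\text{(iii)}\ \ \frac{\mathcal U_n}{n^\rho}\approx v^{-\frac1{p+1}}.$$
*For each fixed norm, the upper bound in (i) is attained in time polynomial in $n$, without knowledge of $\Delta$.*

For the Euclidean norm, Stirling's formula gives $v^{1/p}\sim\sqrt{2\pi e/p}$. This yields the following.

**Corollary 3.** *Let $C_p=\lim_n\mathcal R_n/n^\rho$ for the Euclidean norm, and let $\Delta_p$ be the sphere packing density of $\mathbb R^p$. As $p\to\infty$,*
$$C_p=(1+o(1))\sqrt{\frac{2p}{\pi e}}\;\Delta_p^{1/p}.$$
*Moreover, $\limsup_n\mathcal R_n/\mathcal U_n$ tends to $1$ as $p\to\infty$ if and only if $\Delta_p=2^{-p+o(p)}$.*

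Finding $C_p$ to first order is thus equivalent to finding $\Delta_p$ up to a factor $e^{o(p)}$. Kabatiansky and Levenshtein (1978) proved $\Delta_p^{1/p}\le2^{-0.599}+o(1)$, and see Zubrilina (2026) for recent improvements. Our algorithm is optimal to first order whatever the true exponent is.

Two remarks concern part (ii).

- The lower bound holds on each round separately, and averaging an online player's predictors gives a batch estimator. So (ii) also holds with $\mathcal W_n$ replaced by $n$ times the minimax KL risk from $n-1$ samples.
- Our lower bound for $\mathcal R_n$ uses only i.i.d. data. The factor $e$ comes from the benchmark, which is the best expert in hindsight for $\mathcal R_n$ and the true expert for $\mathcal W_n$.

### 3.1 Further Examples

**Example 1 (The $\ell_\infty$ Norm).** Here $v=2^p$ and $\Delta=1$, so
$$\mathcal R_n/n^\rho\approx1,\qquad \mathcal W_n/n^\rho\approx1/e,\qquad \mathcal U_n/n^\rho\approx1/2.$$

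**Example 2 (The Hamming Cube).** Let $\mathcal X=\{0,1\}^p$, with $d$ the fraction of differing coordinates. Then $r^*(s)=\limsup_p\frac1p\log_2M(s)$ is the best rate of binary codes of relative distance $s$. The Gilbert–Varshamov bound states that $r^*(s)\ge1-h_2(s)$, where $h_2$ is the binary entropy in bits. Define
$$\zeta(w)=\log\big(1+w(1-w)^{(1-w)/w}\big),\qquad 0<w<1.$$
This is the capacity of the Z-channel, and $\zeta(w)\sim w/e$ as $w\to0$. We prove the following in Appendix B.

**Proposition 4.** *Fix $s\in(0,1/2)$ and $r>0$. Let $n=\lfloor2^{rp}\rfloor$ and $p\to\infty$.*

1. *If $r<r^*(s)$, then $\limsup\mathcal R_n/n\ge\log(1+s)$ and $\limsup\mathcal W_n/n\ge\zeta(s)$. If $r>r^*(s)$, both hold with $\le$ in place of $\ge$.*
2. *If $r<1-h_2(s)$, then $\liminf\mathcal U_n/n\ge\log(1+s)$. If $r>1-h_2(s)$, then $\limsup\mathcal U_n/n\le\log(1+s)$.*

Consequently, $(\mathcal R_n-\mathcal U_n)/n\to0$ for every $r\in(0,1)$ if and only if $r^*=1-h_2$ on $(0,1/2)$.

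### 3.2 Comparing to Previous Regret Bounds

For the $\ell_\infty$ norm, the lower bound of Bilodeau et al. (2020) has constant $1/128$ for both $\mathcal R_n$ and $\mathcal W_n$. Example 1 replaces it by the two correct limiting values, $1$ and $1/e$.

For upper bounds, one can combine (1) with the classical entropy estimate, which covers $\mathcal X$ by sets of diameter about $s=2\gamma$. By the isodiametric inequality, such a cover needs at least $2^p/(vs^p)$ sets. This route gives at best (i) with $\Delta$ replaced by $1$. That suffices for $\ell_\infty$, but for the Euclidean norm in high dimension it is too large by a factor exceeding $1.5$. The corresponding Bayesian algorithm also mixes over exponentially many experts.

## 4 Proof of Theorem 1

The upper bound is the case $[a,b]=[0,1]$ of the following lemma.

**Lemma 5.** *Let $0\le a\le b\le1$ and $\sigma>s>0$. There is a strategy whose regret after any number $n$ of rounds, against every $f\in\mathcal F$ with values in $[a,b]$, is at most*
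$$n\log(1+\sigma)+\frac{2M(s)(b-a)^2}{\sigma(\sigma-s)}.$$

The proof has two steps. Shrinking the expert produces a negative term proportional to the size of the gradient. The algorithm then matches each downward gradient step with earlier upward steps taken within distance $s$, and the negative term pays for the error of this matching.

### 4.1 Linearizing the Log Loss

Set
$$\tau=\frac{\sigma}{2(1+\sigma)},\qquad s'=\frac s{1+\sigma},\qquad\lambda=\tau\Big(\tau-\frac{s'}2\Big)=\frac{\sigma(\sigma-s)}{4(1+\sigma)^2}.$$
Let $I=[\alpha,\beta]\subseteq[\tau,1-\tau]$ be the image of $[a,b]$ under $u\mapsto\tau+u/(1+\sigma)$. All predictions will lie in $I$. Given $f$, let $h=\tau+f/(1+\sigma)$. This function takes values in $I$, and $|h(x)-h(z)|\le s'$ whenever $d(x,z)<s$.

Write $q[1]=q$ and $q[0]=1-q$. Then $f(x)[y]=(1+\sigma)(h(x)[y]-\tau)$ for both outcomes $y$. The negative gradient of the loss is $g_t=(2y_t-1)/\hat p_t[y_t]$, and $|g_t|\le1/\tau$. From $\log u\le u-1$ we obtain
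$$\ell(\hat p_t,y_t)-\ell(f(x_t),y_t)\le\log(1+\sigma)+g_t\big(h(x_t)-\hat p_t\big)-\tau|g_t|.\tag{2}$$

### 4.2 Gradient Descent on a Family of Packings

For each level $u\in I$, the algorithm stores a set $S_u\subseteq\mathcal X$, initially empty. Round $t$ proceeds as follows.

1. Let $N_t$ be the set of levels $u$ for which $S_u$ meets $B(x_t,s)$. Predict $\hat p_t=\alpha+\mathrm{Leb}(N_t)$.
2. After seeing $y_t$, let $p_t^+$ be the projection of $\hat p_t+\lambda g_t$ onto $I$. Put $\xi_t=p_t^+-\hat p_t$.
3. If $\xi_t>0$, take the lowest part of $I\setminus N_t$ of measure $\xi_t$. At each of these levels, insert $x_t$ into $S_u$.
4. If $\xi_t<0$, take the highest part of $N_t$ of measure $|\xi_t|$. At each of these levels, delete the oldest point of $S_u\cap B(x_t,s)$.

A point is inserted only at levels where it has no neighbor, so every $S_u$ stays $s$-separated. The map $u\mapsto S_u$ is piecewise constant and gains at most one breakpoint per round. This gives the stated running time.

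Since $\mathrm{Leb}(N_t)=\hat p_t-\alpha$, we have
$$\mathrm{Leb}\big([\alpha,p_t^+]\setminus N_t\big)\ge\xi_t,\qquad \mathrm{Leb}\big(N_t\cap[p_t^+,\beta]\big)\ge-\xi_t.$$
Hence both updates are feasible. Moreover, insertions occur at levels $u\le p_t^+$ and deletions at levels $u\ge p_t^+$.

Let $\Phi_t$ be the value after round $t$ of the potential
$$\Phi=\int_I\sum_{z\in S_u}\big(h(z)-u\big)\,du.$$
An insertion changes the integrand by at least $h(x_t)-p_t^+$. A deletion changes it by at least $p_t^+-h(x_t)-s'$. In both cases,
$$\Phi_t-\Phi_{t-1}\ge\xi_t\big(h(x_t)-p_t^+\big)-s'\max(-\xi_t,0).\tag{3}$$
Because $\sum_t\xi_t=\int_I|S_u|\,du\ge0$, at most half of the total movement is downward:
$$\sum_t\max(-\xi_t,0)\le\frac12\sum_t|\xi_t|\le\frac\lambda2\sum_t|g_t|.\tag{4}$$
Since $h(x_t)\in I$, the projection satisfies $(\lambda g_t-\xi_t)(h(x_t)-p_t^+)\le0$. Also $g_t\xi_t\le\lambda g_t^2\le\lambda|g_t|/\tau$. Therefore
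$$g_t\big(h(x_t)-\hat p_t\big)\le\frac{\xi_t}{\lambda}\big(h(x_t)-p_t^+\big)+\frac\lambda\tau|g_t|.$$
Summing over $t$ and using (3), (4) and $\Phi_0=0$ gives
$$\sum_tg_t\big(h(x_t)-\hat p_t\big)\le\frac{\Phi_n}\lambda+\Big(\frac{s'}2+\frac\lambda\tau\Big)\sum_t|g_t|=\frac{\Phi_n}\lambda+\tau\sum_t|g_t|.$$
The last term cancels the negative term in (2). Finally, $|S_u|\le M(s)$ and $h\le\beta$, so
$$\frac{\Phi_n}{\lambda}\le\frac{M(s)(\beta-\alpha)^2}{2\lambda}=\frac{2M(s)(b-a)^2}{\sigma(\sigma-s)}.$$
This proves Lemma 5. ∎

### 4.3 The Lower Bound

**Lemma 6.** *Let $s\in(0,1)$, and suppose that independent $x,x'\sim\mu$ satisfy $\mathbb P(d(x,x')<s)\le\epsilon$. Then*
$$\mathcal R_n^\mu\ge n\log(1+s)-\frac{\epsilon n^2s^2}{1-s}.$$

**Proof.** Draw the outcomes i.i.d. with mean $q=s/(1+s)$, independently of the contexts. On each round, the player's expected loss is at least the entropy of $\mathrm{Ber}(q)$, which equals $\log(1+s)+q\log(1/s)$.

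Compare with the expert
$$f(x)=\max_{t:\,y_t=1}\big(s-d(x,x_t)\big)_+,$$
taking $f=0$ if no outcome equals $1$. Its loss is $\log(1/s)$ on each round with $y_t=1$. On a round with $y_t=0$, its loss vanishes unless some $t'\ne t$ has $y_{t'}=1$ and $d(x_t,x_{t'})<s$. This event has probability at most $nq\epsilon\le ns\epsilon$, and the loss is then at most $-\log(1-s)\le s/(1-s)$. Subtracting the expected losses proves the claim. ∎

Take $\mu$ uniform on a largest $s$-separated set, so that $\epsilon=1/M(s)$. Since $\mathcal R_n\ge\mathcal R_n^\mu$, Theorem 1 follows. ∎

## 5 Proof of Theorem 2

Convergence of $\mathcal R_n/n^\rho$ is proved in Appendix A. The three estimates share their last step. For a sequence $A_n$ and a number $K>0$, we will show
$$A_n\ge\big(1-\tfrac1p-o(1)\big)ns\qquad\text{when } ns^{p+1}=K/p,\tag{5}$$
$$A_n\le\big(1+\tfrac4p+o(1)\big)ns+cp^5Ks^{-p}\qquad\text{when } ns^{p+1}=p^6K.\tag{6}$$
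The last term of (6) equals $cns/p$. Also, $ns^{p+1}=\theta K$ implies $ns=(\theta K)^{1/(p+1)}n^\rho$. So (5) and (6) together give $A_n/n^\rho\approx K^{1/(p+1)}$.

In particular, polynomial factors in $p$ are harmless in the complexity term. The coefficient of $ns$, however, must be sharp.

### 5.1 Localization

We first confine each expert to a short window on each cell of a coarse partition. Put
$$\delta=s/p,\qquad D=2p^2s.$$

**Lemma 7.** *For all small $s$, there are an integer $m\ge1$ and a partition of $[0,1]^p$ into $T$ cells with the following properties.*

1. *Each cell contains a $\delta$-net of itself of size at most $p^{3p}$, and its $s$-separated subsets have at most $m$ points.*
2. *$Tm\le3\kappa s^{-p}$ and $T\le2/(vs^p)$.*
3. *There is a family $\mathcal A$ of at most $e^{2T}$ functions into $[0,1]$, each constant on cells, such that every $f\in\mathcal F$ satisfies $a\le f\le a+D$ for some $a\in\mathcal A$.*

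**Proof.** By Auerbach's lemma, there is a basis $e_1,\dots,e_p$ such that
$$\max_i|u_i|\le\Big\|\sum_iu_ie_i\Big\|\le\sum_i|u_i|\qquad\text{for all }u\in\mathbb R^p.$$
Let $V$ be the absolute value of its determinant. The left inequality gives $v\le2^pV$.

Tile $\mathbb R^p$ by the lattice translates of $Q=\{\sum_iu_ie_i:0\le u_i<ps\}$. The cells are the nonempty intersections of tiles with $[0,1]^p$. They have diameter at most $p^2s$, and $T=(1+o(1))/(Vp^ps^p)$. Cutting each side of a tile into $p^3$ equal parts produces $p^{3p}$ pieces of diameter at most $\delta$, which gives the nets.

Let $m$ be the largest size of an $s$-separated subset of $Q$. Repeating that subset with periods $(p+1)se_i$ keeps it $s$-separated, so $m\le\kappa V(p+1)^p$. Hence
$$Tm\le(e+o(1))\kappa s^{-p},\qquad T\le(1+o(1))\frac{(2/p)^p}{vs^p}.$$

For the last claim we use the counting argument of Kolmogorov and Tikhomirov (1959). Give a cell $C$ the label $\lfloor\inf_Cf/(p^2s)\rfloor$, and let $a$ equal $p^2s$ times the label. Then $a\le f\le a+D$. If the closures of two cells meet, their infima differ by at most $p^2s$, so their labels differ by at most $1$.

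This adjacency graph is connected. Fix a spanning tree, and let $\mathcal A$ correspond to all labelings by integers in $[0,1/(p^2s)]$ that change by at most $1$ along its edges. There are at most $(1+1/(p^2s))3^{T}\le e^{2T}$ of them when $s$ is small. ∎

### 5.2 Adversarial Data

The lower bound in Theorem 1 gives (5) with $A_n=\mathcal R_n$ and $K=\kappa$.

For the upper bound, fix $a\in\mathcal A$. In each cell, run the strategy of Lemma 5 with window $[a,\min(a+D,1)]$ and $\sigma=(1+1/p)s$. Then mix uniformly over $\mathcal A$. The regret is at most
$$n\sigma+\frac{2TmD^2}{\sigma(\sigma-s)}+2T\le\Big(1+\frac1p\Big)ns+8p^5Tm+2T.$$
By Lemma 7 this gives (6), and hence (i).

To compute the mixture, run one copy of the algorithm for each pair of a cell and a label. The likelihood of a labeling is a product over cells, so its sum over $\mathcal A$ can be found by dynamic programming on the spanning tree. The numbers of cells and labels are both $O(n)$.

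The choice of $s$ requires $\kappa$ only up to a factor of two. Since $1/v\le\kappa\le2^p/v$, we may mix over the guesses $2^j/v$ for $0\le j\le p$, at an extra cost of $\log(p+1)$.

### 5.3 Well-Specified Data

**Lemma 8.** *Let $\mathcal X$ be any totally bounded space and let $s,w\in(0,1)$. If $N$ brackets of width at most $w$ cover $\mathcal F$, then*
$$\Big(1-\frac{ns}{M(s)}\Big)n\,\zeta(s)\le\mathcal W_n\le n\,\zeta(w)+\log N.$$

**Proof.** Put $k=w(1-w)^{(1-w)/w}$ and $q_w=k/(1+k)<w$. Direct substitution gives
$$\mathrm{KL}(0\,\|\,q_w)=\mathrm{KL}(w\,\|\,q_w)=\zeta(w).$$
By convexity, $\mathrm{KL}(u\,\|\,q_w)\le\zeta(w)$ for all $u\in[0,w]$.

For the upper bound, fix a bracket and a context $x$. Let $\theta=\min(L(x)/(1-w),1)$, and predict $q=(1-\theta)q_w+\theta(1-q_w)$. Any value $f(x)$ in the bracket can be written as $(1-\theta)u+\theta(1-w+u)$ with $u\in[0,w]$. Joint convexity of KL gives
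$$\mathrm{KL}(f(x)\,\|\,q)\le(1-\theta)\,\mathrm{KL}(u\,\|\,q_w)+\theta\,\mathrm{KL}(w-u\,\|\,q_w)\le\zeta(w).$$
Mixing these $N$ predictors and taking expectations proves the upper bound.

For the lower bound, let $\mu$ be uniform on a largest $s$-separated set. Independently at each of its points, let $f$ equal $s$ with probability $\pi=q_s/s$ and $0$ otherwise. For every prediction $q$,
$$\pi\,\mathrm{KL}(s\,\|\,q)+(1-\pi)\,\mathrm{KL}(0\,\|\,q)=\zeta(s)+\mathrm{KL}(q_s\,\|\,q)\ge\zeta(s).\tag{7}$$
Condition on $x_t=z$, and let $P_0$ and $P_s$ be the laws of the past given $f(z)=0$ and $f(z)=s$. They can be coupled to agree unless an outcome $1$ has occurred at $z$. So the measure $\min(P_0,P_s)$ has mass at least $1-ns/M(s)$. Integrate (7) against this measure and sum over $t$. ∎

It remains to build brackets of width close to $s$ using only the packing number at scale $s$.

**Lemma 9.** *Let $s=k\delta$ for a positive integer $k$. Suppose that a metric space has a finite $\delta$-net $Z$ and that its $s$-separated subsets have at most $m$ points. Then its $1$-Lipschitz functions with values in $[a,a+D]\cap[0,1]$ are covered by $N$ brackets of width at most $s+3\delta$, where*
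$$\log N\le m\,(D/\delta+1)\log(2|Z|+1).$$

**Proof.** For $z\in Z$, let $\phi_f(z)=\lfloor(f(z)-a)/\delta\rfloor$. For each integer $0\le j\le D/\delta$, call $z$ *low* if $\phi_f(z)\le j$ and *high* if $\phi_f(z)\ge j+k+1$. A low point and a high point are more than $s$ apart.

Choose a maximal $s$-separated subset $E_j$ of the points that are low or high, and mark each of its points accordingly. The list of these marked sets is the *code* of $f$. There are at most $(2|Z|+1)^{m(D/\delta+1)}$ codes.

Suppose that $f$ and $f'$ have the same code and that $\phi_{f'}(z)\ge\phi_f(z)+k+1$ for some $z$. At level $j=\phi_f(z)$, the point $z$ is low for $f$ and high for $f'$. By maximality, some $z'\in E_j$ has $d(z,z')<s$. This point cannot be high for $f$, so it is marked low. It is then low for $f'$ and within distance $s$ of a high point, a contradiction.

Thus functions with the same code differ by at most $s+\delta$ on $Z$, and by at most $s+3\delta$ everywhere. Their pointwise infimum and supremum form the required bracket. ∎

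Apply Lemma 9 in every cell of Lemma 7, for every $a\in\mathcal A$. This covers $\mathcal F$ by brackets of width at most $(1+3/p)s$, with
$$\log N\le2T+Tm(2p^3+1)\log(2p^{3p}+1)\le cp^5\kappa s^{-p}.$$
Since $\zeta(w)\sim w/e$, Lemma 8 gives (5) and (6) for $A_n=e\mathcal W_n$ and $K=\kappa$. This proves (ii).

### 5.4 Uniform Contexts

Lemma 6 with $\epsilon=vs^p$ gives (5) for $A_n=\mathcal U_n$ and $K=1/v$. For the upper bound, the brackets only need to be narrow on average.

**Lemma 10.** *Suppose that $N$ brackets cover $\mathcal F$, each with $U-L\le D$ and $\int(U-L)\,d\mu\le w$. Then*
$$\mathcal R_n^\mu\le n\log(1+w)+\log N+D\sqrt{n\log(N)/2}.$$

**Proof.** For each bracket, predict $q=U/(1+U-L)$. Any $f$ in the bracket satisfies $f[y]\le(1+U-L)\,q[y]$ for both $y$. So the mixture has regret at most
$$\log N+\max_{(L,U)}\sum_t\log\big(1+U(x_t)-L(x_t)\big).$$
For a fixed bracket, the summands are independent and lie in $[0,D]$. By Jensen's inequality, their mean is at most $\log(1+w)$. Hoeffding's maximal inequality completes the proof. ∎

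**Lemma 11.** *On $[0,1]^p$, as $s\to0$, the class $\mathcal F$ is covered by $N$ brackets with*
$$U-L\le D,\qquad\int(U-L)\le s+4\delta+o(s),\qquad\log N\le\frac{cp^5}{vs^p}.$$

**Proof.** Let $\mathcal X_r=\{z:B(z,r)\subseteq[0,1]^p\}$. For $z\in\mathcal X_s$, let $Pg(z)$ be the average of $g$ over $B(z,s)$. Let $Z$ be the union of the nets in Lemma 7. Given $f$, choose $a\in\mathcal A$ with $a\le f\le a+D$, and start from $L=a$ and $U=\min(a+D,1)$.

*Refinement.* Suppose that some $z\in\mathcal X_s$ violates
$$PU(z)-s-4\delta\le f(z)\le PL(z)+s+4\delta.\tag{8}$$
Pick $z'\in Z$ within $\delta$ of $z$. Record the pair $(z',b)$, where $b\in a(z')+\delta\mathbb Z$ and $b\le f(z')<b+\delta$. Then update
$$L\leftarrow\max\big(L,\ b-\|\cdot-z'\|\big),\qquad U\leftarrow\min\big(U,\ b+\delta+\|\cdot-z'\|\big).$$
The new bracket still contains $f$. On $B(z,s)$ it satisfies $U\le f(z)+s+3\delta$ and $L\ge f(z)-s-3\delta$. Since (8) failed, $\int(U-L)$ has decreased by at least $\delta vs^p$. So (8) holds throughout $\mathcal X_s$ after at most
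$$k=\frac{D}{\delta vs^p}=\frac{2p^3}{vs^p}$$
updates.

*Counting.* The resulting pair $(L,U)$ is determined by $a$ and the set of records. Given $a$, the number of possible records is at most $Tp^{3p}(2p^3+1)\le3p^{3p}k$. There are at most $(3ep^{3p})^k$ sets of at most $k$ records. Therefore
$$\log N\le2T+k\log(3ep^{3p})\le cp^5/(vs^p).$$

*Width.* On $\mathcal X_s$, intersect $[L,U]$ with the interval in (8), and leave the bracket unchanged elsewhere. The result $[L',U']$ contains $f$ and depends only on $(L,U)$.

Write $\omega=U-L$. On $\mathcal X_s$, the new width is at most $\omega$ and also at most $2(s+4\delta)-P\omega$. Averaging these two bounds gives
$$U'-L'\le s+4\delta+\tfrac12(\omega-P\omega).\tag{9}$$
By Fubini's theorem and the symmetry of the ball, $\int_{\mathcal X_s}P\omega\ge\int_{\mathcal X_{2s}}\omega$. Hence
$$\int(U'-L')\le s+4\delta+D\,\mathrm{vol}\big([0,1]^p\setminus\mathcal X_{2s}\big)=s+4\delta+o(s).\qquad∎$$

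Apply Lemma 10 to these brackets with $ns^{p+1}=p^6/v$. For fixed $p$ we have $\log N=O(ns)$ and $D=O(s)$, so the square-root term is $O(ns^{3/2})=o(ns)$. This gives (6) and proves (iii). ∎

## 6 Discussion

For Lipschitz experts, three games with the same rate are separated by their constants. The benchmark of hindsight costs a factor of $e$, and control of the contexts costs a factor of $(2^p\Delta)^{1/(p+1)}$.

Theorem 2 identifies the constants up to a relative error $O(\log p/p)$, so their exact values in a fixed dimension remain open. We proved convergence in $n$ only for $\mathcal R_n$, and our strategies for $\mathcal W_n$ and $\mathcal U_n$ are not efficient. We have also not treated data that are well specified and have uniform contexts. Neither lower bound applies there, since Lemma 6 chooses the expert in hindsight and Lemma 8 places the contexts on a packing.

## Appendix A. Additional Details for Proof of Theorem 2

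We show that $\mathcal R_n/n^\rho$ converges. Write $\mathcal R_n(\mathcal G)$ for the adversarial value of a class $\mathcal G$. We use two published results.

- Liu et al. (2024) show that
$$\mathcal R_n(\mathcal G)=\sup_{\mathbf x}\log\sum_{y\in\{0,1\}^n}\sup_{g\in\mathcal G}\prod_tg\big(x_t(y_{1:t-1})\big)[y_t],$$
where $\mathbf x$ ranges over context trees of depth $n$. The sum over $y$ is the *Shtarkov sum* of the tree.
- Jia et al. (2025, Proposition 1 and Corollary 2) show the following. If $\mathcal G$ takes values in a compact subinterval of $(0,1)$ and has sequential entropy $O(\gamma^{-p})$ with $p\ge2$, then $\mathcal R_n(\mathcal G)\le n^{(p-1)/p}\,\mathrm{polylog}(n)$. This is $o(n^\rho)$, and the entropy condition holds for every subclass of $\mathcal F$.

A regret bound at horizon $n$ also holds at all earlier times. Indeed, for any expert $f$, the adversary can continue with outcomes satisfying $f(x_t)[y_t]\ge\hat p_t[y_t]$ and $f(x_t)[y_t]>0$. In particular, $\mathcal R_n$ is nondecreasing.

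Fix $\eta\in(0,1/2)$ and let $\mathcal F_\eta=\{f\in\mathcal F:f\le\eta\}$.

**Reduction to small probabilities.** Partition the cube into finitely many cells of diameter at most $\eta/2$. On each cell, a given $f$ satisfies one of
$$f\le\eta,\qquad f\ge1-\eta,\qquad \eta/2\le f\le1-\eta/2.$$
Mix over all assignments of these three types to the cells, at a cost independent of $n$.

On cells of the first two types, run a single strategy for $\mathcal F_\eta$, flipping outcomes and predictions on the second type. The relevant expert is $\min(f,1-f,\eta)\in\mathcal F_\eta$. On the remaining cells, apply the result of Jia et al. to the experts clipped to $[\eta/2,1-\eta/2]$. This gives
$$\mathcal R_n\le\mathcal R_n(\mathcal F_\eta)+o(n^\rho).\tag{10}$$

**Rescaling.** Choose $\Lambda$ with $\|x\|_\infty\le\Lambda\|x\|$ for all $x$. For a positive integer $k$, put
$$\theta=\frac1{k(1+\Lambda\eta)},\qquad j=\Big\lceil\frac1{\theta(1-\eta)}\Big\rceil,\qquad\psi(u)=1-(1-u)^{1/j}.$$
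Then $\psi(0)=0$ and $0\le\psi'\le\theta$ on $[0,\eta]$. Place $k^p$ copies $b_i+\theta[0,1]^p$ in the cube, on a grid of spacing $1/k$. Distinct copies are at distance at least $\theta\eta$.

Given any $f_1,\dots,f_{k^p}\in\mathcal F_\eta$, define $g(b_i+\theta x)=\psi(f_i(x))$. This function is $1$-Lipschitz on each copy and has values in $[0,\theta\eta]$. It is therefore $1$-Lipschitz on the union, and it extends to a member of $\mathcal F$.

Fix a context tree of depth $n_0$, with Shtarkov sum $\Sigma$ for $\mathcal F_\eta$. Play it in each copy in turn, repeating every context $j$ times and branching on the maximum of the $j$ outcomes. Under $g$, this maximum has law $\mathrm{Ber}(f_i(x))$.

Grouping outcome sequences by their block maxima can only decrease the Shtarkov sum, because a sum of suprema is at least the supremum of the sums. Since the $f_i$ can be chosen independently, the new tree has Shtarkov sum at least $\Sigma^{k^p}$. Thus
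$$\mathcal R_{k^pjn_0}\ge k^p\,\mathcal R_{n_0}(\mathcal F_\eta).$$
As $k\to\infty$, these horizons are asymptotic to $k^{p+1}n_0(1+\Lambda\eta)/(1-\eta)$, so consecutive ones have ratio tending to $1$. By monotonicity,
$$\liminf_n\frac{\mathcal R_n}{n^\rho}\ge\Big(\frac{1-\eta}{1+\Lambda\eta}\Big)^\rho\,\frac{\mathcal R_{n_0}(\mathcal F_\eta)}{n_0^\rho}.$$
Take the limit superior over $n_0$, apply (10), and let $\eta\to0$. The limit inferior of $\mathcal R_n/n^\rho$ is then at least its limit superior. ∎

## Appendix B. Proof of Proposition 4

Suppose that $r<r^*(s)$. Then $n/M(s)\to0$ along a subsequence, and the lower bounds of Theorem 1 and Lemma 8 apply.

Suppose that $r>r^*(s)$. Then $M(s)/n\to0$ exponentially in $p$. Theorem 1 gives $\limsup\mathcal R_n/n\le\log(1+\sigma)$ for every $\sigma>s$. Lemma 9 with $Z=\mathcal X$, $a=0$, $D=1$ and fixed $\delta=s/k$ gives $\log N=O(pM(s))=o(n)$. For large $k$, Lemma 8 then gives $\limsup\mathcal W_n/n\le\zeta(s+3\delta)$. Letting $\sigma\downarrow s$ and $k\to\infty$ proves the first claim.

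Under the uniform measure, every ball of radius $s$ has the same mass $\epsilon=2^{-(1-h_2(s))p+o(p)}$. If $r<1-h_2(s)$, then $n\epsilon\to0$ and Lemma 6 gives the lower bound.

If $r>1-h_2(s)$, fix $\delta>0$ and run the refinement in Lemma 11 with $Z=\mathcal X_s=\mathcal X$, starting from $L=0$ and $U=1$. It stops after at most $1/(\delta\epsilon)$ updates, so
$$\log N\le\frac1{\delta\epsilon}\log\big(1+2^p(1/\delta+1)\big)=o(n).$$
Averaging over balls preserves the uniform measure, so (9) shows that each final bracket has mean width at most $s+4\delta$. Lemma 10 with $D=1$ gives $\limsup\mathcal U_n/n\le\log(1+s+4\delta)$. Letting $\delta\to0$ completes the proof. ∎
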